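\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator{\CVaR}{CVaR}

\title{Distributional Control under Partial Observability:\\ Contraction without Uniqueness and Sharp Finite Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that cannot see the state of its environment often cannot see how much reward it has collected either, which makes risk hard to control. Preuett, Zhang and Ahmad recently described return distributions in Partially Observable Markov Decision Processes (POMDPs) by $\psi$-vectors. Their convergence theorem for control requires a risk-neutral objective and a unique optimal policy. We remove both requirements with an optimality operator on sets of $\psi$-vectors that is a $\gamma$-contraction for every finite POMDP. Our main result determines how large an executable finite representation must be. For a fixed number of hidden states and effective horizon $H$, we show that $\mathrm{poly}(H)\exp(\widetilde O(\eps^{-2/3}))$ vectors suffice to optimize any Wasserstein-Lipschitz objective of the normalized return to accuracy $\eps$ at every belief. For conditional value-at-risk (CVaR) and concave utilities, the exponent improves to $1/2$. Both exponents are optimal, already with thirteen states and two actions. The construction also gives a planning algorithm whose running time is polynomial in $H$, with a degree independent of $\eps$.
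\end{abstract}

\section{Introduction}

Distributional Reinforcement Learning (DistRL) studies the whole law of the return, and so gives a language for objectives that the mean cannot express \citep{book}. \citet{source} brought this language to POMDPs. They replace each $\alpha$-vector by a $\psi$-vector, which holds one return distribution per hidden state. They give a convergence theorem for greedy distributional backups and state a finite representation theorem. Both concern the expected return and assume a unique optimal policy. Risk-sensitive control is left open.

Other work addresses parts of this gap. \citet{jhaveri} use vanishing entropy regularization to obtain convergent return distributions without uniqueness, for the risk-neutral objective. \citet{pires} and \citet{bgj} optimize more general functionals in fully observed models by adding the accumulated reward to the state. In a POMDP that quantity is hidden. \citet{br} show that expected utility can then be optimized by tracking the joint posterior of the state and the accumulated reward, an infinite-dimensional object. \citet{latha} show that discounted values for four risk measures, including CVaR, can be approximated to any precision, even in robust POMDPs. \citet{kutay} study the tradeoff between memory and expected return.

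These results leave open how large a risk-sensitive solution has to be. Truncating the tree of histories gives a size exponential in the effective horizon $H=1/(1-\gamma)$. We know of no earlier bound polynomial in $H$ for general objectives, even when the accuracy and the number of hidden states are fixed. Our contributions are as follows.
\begin{itemize}
\item \textbf{Contraction without Uniqueness.} The backup on sets of $\psi$-vectors is a $\gamma$-contraction for every Wasserstein order, and one sequence of iterates serves all continuous objectives (Theorem~\ref{thm:contraction} and Corollary~\ref{cor:greedy}).
\item \textbf{Sharp Finite Representations.} Every achievable $\psi$-vector is reproduced to accuracy $\eps$ by a controller with $\widetilde O(\eps^{-2/3})+O(\log H)$ bits of memory, for a fixed number of states. Optimizing CVaR takes $\widetilde O(\eps^{-1/2})+O(\log H)$ bits. Neither exponent can be lowered (Theorems~\ref{thm:upper} and~\ref{thm:lower}). This is our main result.
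\item \textbf{Planning in Time Polynomial in the Horizon.} With $n$ hidden states, a single computation of cost $H^{O(n^2)}2^{O(n^4/\eps)}|\cA||\cO|$ produces near-optimal policies for all Lipschitz objectives and all beliefs (Theorem~\ref{thm:algorithm}).
\end{itemize}

\section{Setting}

A POMDP has finite sets $\cS,\cA,\cO$ of states, actions and observations, a transition model $T$, a sensor model $\Omega$, rewards $R(s,a)$ and a discount $\gamma\in(0,1)$. Write $n=|\cS|$, $H=1/(1-\gamma)$ and $P(s',o\mid s,a)=T(s,a,s')\Omega(o,s',a)$. Let $\Delta$ be the simplex of beliefs. A policy maps each history $h_t=(a_0,o_1,\dots,a_{t-1},o_t)$ to a distribution over actions.

We rescale rewards to lie in $[0,1]$ and use the normalized return
\[
Z=\sum_{t\ge0}w_tR(s_t,a_t)\in[0,1],\qquad w_t=(1-\gamma)\gamma^t .
\]
An error $\eps$ in $Z$ is thus an error $\eps H$ in the unnormalized return. Rewards are those of the hidden states. Replacing them by their belief averages would preserve the mean of $Z$ but change its law.

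\subsection{Return Distributions and Objectives}

Let $\cP$ be the set of probability measures on $[0,1]$, with Wasserstein distances $W_p$. A $\psi$-vector is an element $\Psi=(\psi^s)_{s\in\cS}$ of $\cP^\cS$, and $\langle\Psi,b\rangle=\sum_sb(s)\psi^s$. Mixing couplings shows that, for probability weights $\lambda_i$ and $p\in[1,\infty]$,
\begin{equation}\label{eq:mix}
W_p\Big(\sum_i\lambda_i\mu_i,\sum_i\lambda_i\mu_i'\Big)\le\max_iW_p(\mu_i,\mu_i').
\end{equation}
Hence the supremum metric satisfies
\[
\bar w_p(\Psi,\Phi):=\sup_{b\in\Delta}W_p(\langle\Psi,b\rangle,\langle\Phi,b\rangle)=\max_sW_p(\psi^s,\phi^s).
\]
We write $\haus_p$ for the induced Hausdorff distance between nonempty sets of $\psi$-vectors. The $\psi$-vector of a policy lists the laws of $Z$ from each initial state. Let $\Gamma^*$ be the set of $\psi$-vectors of all policies.

An \emph{objective} is a $W_1$-continuous function $F:\cP\to\mathbb R$, with optimal value $V_F(b)=\sup_{\Psi\in\Gamma^*}F(\langle\Psi,b\rangle)$. Lipschitz constants of objectives refer to $W_1$. Examples are the expected utility $\int u\,d\mu$ of a Lipschitz function $u$, mean--variance criteria, and, for $\alpha\in(0,1]$,
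\begin{equation}\label{eq:cvar}
\CVaR_\alpha(\mu)=\max_{v\in[0,1]}\Big\{v+\frac1\alpha\int\min(z-v,0)\,\mu(dz)\Big\}.
\end{equation}
The maximum in \eqref{eq:cvar} is attained at any $\alpha$-quantile \citep{ru}.

\subsection{Finite-State Controllers}

A \emph{controller} has finitely many nodes. At each node it draws an action $a$ and successor nodes $(q_o)_{o\in\cO}$ from a distribution attached to that node. It plays $a$, observes $o$, and moves to $q_o$. Each choice of starting node defines a policy, and hence a $\psi$-vector. A controller with $M$ nodes uses $\log_2M$ bits of memory.

\section{Distributional Control Under Partial Observability}

\subsection{The Set-Valued Optimality Operator}

A greedy backup discards all but one distribution at each belief. The resulting operator need not be a contraction, even under full observability \citep{bdm}. Assuming a unique optimal action at every belief restores convergence, but this assumption is very restrictive. The closed regions on which the different actions are optimal would then partition the connected set $\Delta$, so a single action would be optimal everywhere.

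We therefore postpone the selection. With $f_{s,a}(z)=(1-\gamma)R(s,a)+\gamma z$, define
\begin{align*}
\mathcal B_a\big((\Psi_o)_{o\in\cO}\big)^s&=\sum_{s',o}P(s',o\mid s,a)\,(f_{s,a})_\#\psi_o^{s'},\\
\cT\Gamma&=\conv\big\{\mathcal B_a\big((\Psi_o)_o\big):a\in\cA,\ \Psi_o\in\Gamma\big\}.
\end{align*}
Borrowing a term from \citet{aps}, call a nonempty finite set $\Gamma$ \emph{self-generating} if $\Gamma\subseteq\cT\Gamma$.

\begin{restatable}{theorem}{thmContraction}\label{thm:contraction}
For every POMDP, every $p\in[1,\infty]$ and all nonempty $\Gamma,\Gamma'\subseteq\cP^\cS$,
\[
\haus_p(\cT\Gamma,\cT\Gamma')\le\gamma\haus_p(\Gamma,\Gamma').
\]
The set $\Gamma^*$ is the unique nonempty $\bar w_1$-compact fixed point of $\cT$, and $\haus_p(\cT^k\Gamma,\Gamma^*)\le\gamma^k$. A self-generating set $\Gamma$ is the set of $\psi$-vectors of a controller with $|\Gamma|$ nodes. Conversely, the $\psi$-vectors of the nodes of any controller form a self-generating set.
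\end{restatable}

\begin{corollary}\label{cor:greedy}
Let $F$ be an objective and let $\Gamma_0$ be finite and nonempty. Let $\mu_k(b)$ be any maximizer of $F$ over $\{\langle\Psi,b\rangle:\Psi\in\cT^k\Gamma_0\}$.
\begin{enumerate}
\item[(a)] If $F$ is $1$-Lipschitz, then $\sup_b|F(\mu_k(b))-V_F(b)|\le\gamma^k$.
\item[(b)] If $b_k\to b$, every $W_1$-limit point of $\mu_k(b_k)$ is the return law of an $F$-optimal policy at $b$.
\item[(c)] If the optimal law $\mu^*(b)$ is unique for each $b$ in a compact set $\Delta'\subseteq\Delta$, then $\sup_{b\in\Delta'}W_p(\mu_k(b),\mu^*(b))\to0$ for all $p<\infty$.
\end{enumerate}
\end{corollary}
\noindent\textit{The proofs are in Appendix~\ref{app:contraction}.}

When $F$ is the mean, exact greedy $\psi$-vector iteration makes one such selection $\mu_k$, and a unique optimal policy gives a unique optimal law. For finite $p$, part (c) therefore contains the convergence statement of \citet[Theorem~2]{source} for $\psi$-vectors. The contraction argument is that of \citet{hutchinson}. \citet{brantley} use a similar set-valued backup for successor features.

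\subsection{How Many $\psi$-vectors Are Needed?}

An exact finite representation, as stated by \citet[Theorem~3]{source} under their uniqueness assumption, is unavailable in general. Already the infinite-horizon expected value can fail to be piecewise linear \citep{sondik}. For example, let a fixed hidden state be good with probability $x$. Listening is free and reports the state correctly with probability $2/3$. Stopping pays $1$ if the state is good and $-1$ otherwise. Before rescaling, the value is zero at $x=0$ and positive for $x>0$. It is at most $x\gamma^{\log_2((1-x)/x)}=o(x)$ for small $x$, since the posterior odds must exceed one before stopping pays. No finite maximum of affine functions behaves this way.

We therefore seek approximate representations, and require them to be self-generating so that they can be executed. Call $\Gamma$ \emph{$\eps$-optimal for $F$} if
\[
\max_{\Psi\in\Gamma}F(\langle\Psi,b\rangle)\ge V_F(b)-\eps\qquad\text{for all }b\in\Delta .
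\]
For a sufficiently large absolute constant $C$, put
\[
M_\theta(\eps)=H^{4n^2}\exp\big(Cn^3\eps^{-\theta}\log^3(n/\eps)\big).
\]

\begin{restatable}{theorem}{thmUpper}\label{thm:upper}
For every POMDP and every $\eps\in(0,1/2)$, the following hold.
\begin{enumerate}
\item[(a)] Every $\Psi\in\Gamma^*$ is within $\eps$ in $\bar w_1$ of a member of a self-generating set of size at most $M_{2/3}(\eps)$.
\item[(b)] Every $1$-Lipschitz objective has an $\eps$-optimal self-generating set of size at most $M_{2/3}(\eps)$.
\item[(c)] Size $M_{1/2}(\eps)$ suffices for the expectation of a concave $1$-Lipschitz utility, and size $M_{1/2}(\alpha\eps)$ suffices for $\CVaR_\alpha$.
\end{enumerate}
\end{restatable}
\noindent\textit{The proof is in Appendices~\ref{app:utility} and~\ref{app:upper}.}

The bounds do not depend on $|\cA|$ or $|\cO|$, and need no mixing, observability or action-gap condition. Since $W_p^p\le W_1$ on $\cP$, part (a) also holds in $\bar w_p$ for finite $p$, with size $M_{2/3}(\eps^p)$.

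\begin{restatable}{theorem}{thmLower}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $H\ge32$ and each case below, there are a POMDP with $13$ states, $2$ actions, $4$ observations and discount $1-1/H$, and an initial belief, at which every controller with at most $e^{cH}$ nodes is suboptimal by more than
\begin{enumerate}
\item[(a)] $cH^{-3/2}$, for the expectation of some strictly increasing $1$-Lipschitz utility;
\item[(b)] $cH^{-2}$, both for $\CVaR_{1/2}$ and for the expectation of some nondecreasing concave $1$-Lipschitz utility.
\end{enumerate}
\end{restatable}
\noindent\textit{The proof is in Appendix~\ref{app:lower}.}

Take $H=(c/\eps)^{2/3}$ in (a) and $H=(c/\eps)^{1/2}$ in (b). Then an $\eps$-optimal self-generating set needs $\exp(\Omega(\eps^{-2/3}))$ and $\exp(\Omega(\eps^{-1/2}))$ members respectively, while the factor $H^{4n^2}$ is only polynomial in $1/\eps$. Thus the exponents of $\eps$ in all parts of Theorem~\ref{thm:upper} are optimal. For the mean, a belief grid in the manner of \citet{lovejoy} needs only $(nH/\eps)^{O(n)}$ points. Risk sensitivity therefore has an exponential cost in representation size, even with a fixed number of states.

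\section{Compressed Distributional Value Iteration}

Our algorithm first solves expected utility problems. It runs backward induction over a finite summary of the history, built in three steps.
\begin{enumerate}
\item \emph{Round the belief.} Up to a small error, the hidden path given the history is then a Markov chain run backward in time, with transition matrices that the agent can compute online.
\item \emph{Average over short blocks.} Within a block of small discount weight, keep only the conditional mean of its reward given its two endpoint states. This takes $O(n^2)$ numbers, and the number of blocks is bounded independently of $H$.
\item \emph{Merge and compress.} Combine completed blocks along a binary tree, reducing each distribution to $O(N)$ atoms after every merge. Only translates of the utility need to be integrated accurately. The error is about $N^{-3/2}$ for Lipschitz utilities and $N^{-2}$ for concave ones.
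\end{enumerate}
A target $\psi$-vector is then matched by mixing the solutions of polynomially many utility problems.

Several tools here are known. The backward chain is used in forward smoothing \citep{dds}, and the tree is the merge-and-reduce scheme that goes back to \citet{bs}. The rate $N^{-3/2}$ is the one-dimensional rate for coresets of Lipschitz kernels \citep{phillips}. The mixing step follows the game-theoretic approach of \citet{syed}, with the gradient method of \citet{zinkevich}.

We count exact arithmetic operations, comparisons and evaluations of the utility.

\begin{restatable}{theorem}{thmAlgorithm}\label{thm:algorithm}
Let $\eps\in(0,1/2)$.
\begin{enumerate}
\item[(a)] For a $1$-Lipschitz expected utility, a concave one, or $\CVaR_\alpha$, let $M$ be the corresponding bound in Theorem~\ref{thm:upper}. A controller with at most $M$ nodes whose $\psi$-vectors form an $\eps$-optimal set can be computed deterministically in $M^{O(1)}|\cA||\cO|$ operations.
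\item[(b)] In $H^{O(n^2)}2^{O(n^4/\eps)}|\cA||\cO|$ operations one can deterministically compute $2^{O(n^2/\eps)}$ controllers, each with a starting node and at most $M_{2/3}(\eps)$ nodes, whose $\psi$-vectors form an $\eps$-net of $\Gamma^*$ in $\bar w_1$. The output includes a finitely supported $\eps$-approximation of each of these vectors.
\end{enumerate}
\end{restatable}
\noindent\textit{The proof is in Appendix~\ref{app:algorithm}.}

The computation in (b) does not depend on the objective. Given any $1$-Lipschitz $F$ and any belief afterwards, evaluating $F$ on the listed approximations and taking the best gives a $3\eps$-optimal controller.

\section{Conclusion}

Distributional backups in a POMDP contract without any uniqueness assumption once they act on sets of $\psi$-vectors. For a fixed number of hidden states, every Lipschitz objective has a near-optimal executable representation of size polynomial in the horizon. The required memory grows with exponent $2/3$ in $1/\eps$ in general, and with exponent $1/2$ for CVaR.

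We have not optimized the dependence on $n$, the degree in $H$ or the logarithmic factors, and the algorithm is not intended as a practical solver. The sharp exponent for matching distributions in $W_p$ with $p>1$ remains open.

\appendix
\section{Proofs}

All constants hidden in $O(\cdot)$ are absolute.

\subsection{Proof of Theorem~\ref{thm:contraction} and Corollary~\ref{cor:greedy}}\label{app:contraction}

\thmContraction*
\begin{proof}
Pushing forward by $f_{s,a}$ multiplies $W_p$ by $\gamma$. By \eqref{eq:mix}, moving each successor vector by at most $\delta$ moves any convex combination of backups by at most $\gamma\delta$. Apply this in both directions with any $\delta>\haus_p(\Gamma,\Gamma')$ to obtain the contraction.

The set of policies is a countable product of simplices, hence compact. The law of the first $k$ rewards is continuous in the policy, and the remaining rewards contribute at most $\gamma^k$. So $\Gamma^*$ is $\bar w_1$-compact.

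The set $\Gamma^*$ is also convex. Indeed, choosing among finitely many policies at time zero is equivalent to averaging their action probabilities with the posterior weights of that choice. These weights depend only on the history, and not on the initial state.

A backup of members of $\Gamma^*$ belongs to $\Gamma^*$, so convexity gives $\cT\Gamma^*\subseteq\Gamma^*$. Conditioning on the first action and observation gives the reverse inclusion. The rate and uniqueness follow because $\cP^\cS$ has diameter one.

Suppose $\Gamma$ is self-generating. Write each member as a convex combination of backups of members, and read these combinations as a controller with node set $\Gamma$. They also define a $\gamma$-contraction on $(\cP^\cS)^\Gamma$. Both the tuple of members and the tuple of the controller's $\psi$-vectors are fixed points, so they agree. The converse follows by conditioning on a controller's first step.
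\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:greedy}]
Backups are affine, so $\cT^k\Gamma_0$ is the convex hull of a finite set and maximizers exist. Let $\omega$ be the modulus of continuity of $F$ on the compact space $(\cP,W_1)$. Theorem~\ref{thm:contraction} gives $|F(\mu_k(b))-V_F(b)|\le\omega(\gamma^k)$, which proves (a). We also have
\begin{equation}\label{eq:belief}
W_1(\langle\Psi,b\rangle,\langle\Psi,b'\rangle)\le\|b-b'\|_1,
\end{equation}
so $V_F$ is continuous. By compactness of $\Gamma^*$, a limit point in (b) equals $\langle\Psi,b\rangle$ for some $\Psi\in\Gamma^*$, and its value is $V_F(b)$.

For (c), any sequence $b_k\in\Delta'$ has a subsequence converging to some $b\in\Delta'$. Along it, the argument for (b) shows that both $\mu_k(b_k)$ and $\mu^*(b_k)$ converge to $\mu^*(b)$. This gives uniform convergence in $W_1$, and $W_p^p\le W_1$ gives the rest.
\end{proof}

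\subsection{Controllers for Expected Utility}\label{app:utility}

\begin{proposition}\label{prop:utility}
Let $b\in\Delta$ and $\eta\in(0,1/2)$, and let $u_s:[0,1]\to\mathbb R$ be $1$-Lipschitz for each $s\in\cS$. Put $J(\pi)=\E^\pi_{s_0\sim b}[u_{s_0}(Z)]$. Take $\theta=2/3$, or $\theta=1/2$ if all $u_s$ are concave. There is a deterministic controller that maximizes $J$ to within $\eta$ and has at most
\[
M=H^{4n^2}\exp\big(O(n^2\eta^{-\theta}\log^3(n/\eta))\big)
\]
nodes. It can be computed in $M^{O(1)}|\cA||\cO|$ operations.
\end{proposition}

Normalize $u_s(0)=0$ and extend $u_s$ continuously to $\mathbb R$ by constants, so that $|u_s|\le1$. We will use the fact that a probability vector with $k$ entries can be rounded to a probability vector with entries in $D^{-1}\mathbb Z$ at $\ell^1$ cost at most $k/D$.

A \emph{kernel} is an $n\times n$ matrix $\kappa$ of nonnegative measures on $\mathbb R$ in which each row has total mass one. Kernels are multiplied as matrices, with convolution as the product of entries. For a signed measure $\mu$ and kernels $\kappa,\hat\kappa$, put
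\[
\|\mu\|_u=\max_{i\in\cS}\sup_{y\in\mathbb R}\Big|\int u_i(x+y)\,\mu(dx)\Big|,\qquad
d(\kappa,\hat\kappa)=\max_{s'}\sum_s\|\kappa(s',s)-\hat\kappa(s',s)\|_u .
\]
For $\mu'\ge0$ we have $\|\mu*\mu'\|_u\le\|\mu\|_u\,\mu'(\mathbb R)$. Changing one factor at a time and using the row sums gives
\begin{equation}\label{eq:sub}
d(\kappa_2\kappa_1,\hat\kappa_2\hat\kappa_1)\le d(\kappa_2,\hat\kappa_2)+d(\kappa_1,\hat\kappa_1).
\end{equation}

\begin{lemma}\label{lem:compress}
Let $N\ge1$ and $\Lambda\ge2$ be integers. Let $\mathcal C$ be the set of kernels whose entries each have at most $2N$ atoms, with locations and masses in $\{0,1/\Lambda,\dots,1\}$. For every kernel $\kappa$ supported in $[0,w]$, where $0<w\le1$, some $\hat\kappa\in\mathcal C$ supported in $[0,w]$ satisfies
\[
d(\kappa,\hat\kappa)=O(w\rho+nN/\Lambda).
\]
Here $\rho=N^{-3/2}\sqrt{\log(n\Lambda)}$ in general, and $\rho=N^{-2}$ if all $u_s$ are concave on $[0,1]$.
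\end{lemma}

\begin{proof}
Normalize a nonzero entry of $\kappa$ to a probability measure $\mu$, with quantile function $q$. Cut $(0,1)$ at the points $j/N$ and $\mu([0,jw/N])$ for $1\le j<N$. This leaves at most $2N$ open intervals $E_j$. Each has length $m_j\le1/N$, and $q$ varies by at most $w/N$ on it.

In the general case, draw $\xi_j$ uniformly from $E_j$, independently, and let $\hat\mu=\sum_jm_j\delta_{q(\xi_j)}$. For fixed $i$ and $y$, the integral $\int u_i(x+y)\,(\hat\mu-\mu)(dx)$ is a sum of independent centered variables with ranges of length at most $m_jw/N$. Since $\sum_jm_j^2\le1/N$, Hoeffding's inequality bounds the probability that its absolute value exceeds $\lambda$ by $2\exp(-2\lambda^2N^3/w^2)$. Only shifts $y\in[-1,1]$ matter, and restricting them to multiples of $1/\Lambda$ costs at most $2/\Lambda$. A union bound over $n(2\Lambda+1)$ pairs $(i,y)$ gives a choice with $\|\hat\mu-\mu\|_u=O(w\rho+1/\Lambda)$.

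In the concave case, place mass $m_j$ at the mean of $q$ over $E_j$. This integrates affine functions exactly on each piece. The error on piece $j$ is therefore at most $m_jw/N$ times the oscillation of $u_i'(\cdot+y)$ on $(\inf_{E_j}q,\sup_{E_j}q)$. These open intervals are disjoint, and $u_i'$ has total variation at most $4$ on $\mathbb R$. So $\|\hat\mu-\mu\|_u\le4w/N^2$.

Restore the masses of the entries, which sum to one in each row. Round all locations down, at cost at most $1/\Lambda$. Finally round the at most $2nN$ masses in each row, at cost at most $2nN/\Lambda$.
\end{proof}

Note that $|\mathcal C|\le(\Lambda+1)^{4n^2N}$. To \emph{compress} $\kappa$, search the members of $\mathcal C$ supported in $[0,w]$ for the first one minimizing $d(\kappa,\cdot)$ with shifts restricted to the grid above. The restriction changes $d$ by at most $2/\Lambda$, so this deterministic rule attains the bound of the lemma.

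\begin{proof}[Proof of Proposition~\ref{prop:utility}]
It suffices to obtain error $O(\eta)$ and then rescale $\eta$. Set
\[
K=\lceil H\ln(1/\eta)\rceil,\quad D=\lceil2nK/\eta\rceil,\quad \ell=\log(n/\eta),\quad N=\lceil\eta^{-\theta}\ell\rceil,\quad\Lambda=\lceil nN/\eta^3\rceil .
\]
Truncating $Z$ at time $K$ costs at most $\gamma^K\le\eta$. Also $\log(n\Lambda)=O(\ell)$, so $\rho=O(\eta/\ell)$ in both cases.

\paragraph{Step 1: rounding the belief.}
Let $\hat b_0$ be $b$ rounded to denominator $D$. Given $\hat b_t,a_t,o_{t+1}$, let $\tilde b_{t+1}$ be the Bayes update of $\hat b_t$, let $\hat b_{t+1}$ be its rounding, and put
\[
B_t(s',s)=\frac{\hat b_t(s)P(s',o_{t+1}\mid s,a_t)}{\sum_{\bar s}\hat b_t(\bar s)P(s',o_{t+1}\mid\bar s,a_t)} .
\]
Whenever a denominator vanishes, here or in the Bayes update, use the uniform distribution.

Fix a policy $\pi$, and let $\mathbb P_t$ be the true law of $(h_t,s_0,\dots,s_t)$. Define a second law $\mathbb Q_t$ as follows. First generate $h_t$, drawing actions from $\pi$ and each $o_{k+1}$ from $\sum_{s,s'}\hat b_k(s)P(s',\cdot\mid s,a_k)$. Then draw $s_t\sim\hat b_t$, and $s_k\sim B_k(s_{k+1},\cdot)$ for $k=t-1,\dots,0$.

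Let $\mathbb Q_t^+$ extend $\mathbb Q_t$ by one step of $\pi$ and the true dynamics. The same extension takes $\mathbb P_t$ to $\mathbb P_{t+1}$, so $\|\mathbb P_{t+1}-\mathbb Q_t^+\|_1\le\|\mathbb P_t-\mathbb Q_t\|_1$. The history $h_{t+1}$ has the same law under $\mathbb Q_t^+$ and $\mathbb Q_{t+1}$. Given this history, Bayes' rule shows that under $\mathbb Q_t^+$ we have $s_{t+1}\sim\tilde b_{t+1}$, and the earlier states follow $B_t,\dots,B_0$. Hence $\|\mathbb Q_t^+-\mathbb Q_{t+1}\|_1\le n/D$. By induction, $\|\mathbb P_K-\mathbb Q_K\|_1\le(K+1)n/D\le\eta$. Thus
\begin{equation}\label{eq:surrogate}
|J(\pi)-\E_{\mathbb Q_K}g(h_K)|\le2\eta,\qquad
g(h_K):=\E\Big[u_{s_0}\Big(\sum_{t<K}w_tR(s_t,a_t)\Big)\Big],
\end{equation}
where the expectation defining $g$ is over the backward chain determined by $h_K$. The function $g$ does not depend on $\pi$. In Steps 2 and 3 we fix an arbitrary $h_K$ and approximate $g(h_K)$ in one forward pass.

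\paragraph{Step 2: averaging over blocks.}
Write $w(I)=\sum_{t\in I}w_t$. Partition $\{0,\dots,K-1\}$ greedily into maximal consecutive blocks $I_1,\dots,I_\nu$, each a singleton or of weight at most $\eta^2$. Two consecutive blocks have total weight above $\eta^2$, so $\nu\le3\eta^{-2}$.

For a block $I=[t,t')$, let $Y_I=\sum_{k\in I}w_kR(s_k,a_k)$ and $\bar Y_I=\E[Y_I\mid s_t,s_{t'}]$. Given the states at all block boundaries, the $Y_I$ are independent with means $\bar Y_I$. The conditional variance is zero for a singleton, and at most $w(I)^2\le\eta^2w(I)$ otherwise. Therefore $\E|\sum_I(Y_I-\bar Y_I)|\le\eta$.

Let $\kappa_I$ be the kernel whose row $s'$ is the joint law of $(s_t,\bar Y_I)$ for the backward chain started at $s_{t'}=s'$. For any kernel $\kappa$, put $G(\kappa)=\sum_{s',s}\hat b_K(s')\int u_s\,d\kappa(s',s)$. Then
\begin{equation}\label{eq:G}
|g(h_K)-G(\kappa_{I_\nu}\cdots\kappa_{I_1})|\le\eta,\qquad |G(\kappa)-G(\hat\kappa)|\le d(\kappa,\hat\kappa).
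\end{equation}

We next compute $\kappa_I$ approximately while passing through $I$. For $t<k\le t'$, let $X_k\in[0,1]$ be the $w$-weighted average reward on $[t,k)$, and let $X_t=0$. For the backward chain started at $s_k=s'$, define
\[
A_k(s';s,1)=\E[\mathbf 1_{s_t=s}X_k],\qquad A_k(s';s,0)=\E[\mathbf 1_{s_t=s}(1-X_k)] .
\]
Each row of $A_k$ is a probability vector on $\cS\times\{0,1\}$. Put $\lambda=w_k/w([t,k+1))$, $R_1=R(\cdot,a_k)$ and $R_0=1-R_1$. Then
\[
A_{k+1}(s'';s,\chi)=\sum_{s'}B_k(s'',s')\Big[(1-\lambda)A_k(s';s,\chi)+\lambda R_\chi(s')\sum_{\chi'}A_k(s';s,\chi')\Big].
\]
This map preserves probability rows and is nonexpansive in the maximum $\ell^1$ distance between rows. Run it with rounding to denominator $D$ after each step, and call the result $\hat A_k$. The final row error is at most $2n|I|/D\le|I|\eta/K$.

Fix $s',s$, and abbreviate the final entries by $e_\chi=A_{t'}(s';s,\chi)$ and $\hat e_\chi=\hat A_{t'}(s';s,\chi)$. The measure $\kappa_I(s',s)$ has mass $e_0+e_1$ at the point $w(I)e_1/(e_0+e_1)$. Define $\tilde\kappa_I(s',s)$ to have mass $\hat e_0+\hat e_1$ at $w(I)\zeta$, where $\zeta=\hat e_1/(\hat e_0+\hat e_1)$ and $0/0=0$. Moving the atom and then changing its mass gives
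\[
\|\kappa_I(s',s)-\tilde\kappa_I(s',s)\|_u\le|(1-\zeta)e_1-\zeta e_0|+|e_0+e_1-\hat e_0-\hat e_1|\le2\sum_\chi|e_\chi-\hat e_\chi|,
\]
because $(1-\zeta)\hat e_1=\zeta\hat e_0$. Consequently $\sum_Id(\kappa_I,\tilde\kappa_I)\le2\eta$.

\paragraph{Step 3: merging and compressing.}
Keep a stack of kernels from $\mathcal C$. When a block $I$ ends, compress $\tilde\kappa_I$ and push it with level zero. While the top two kernels have equal level, replace them by the compression of their product, with the later kernel on the left, and raise the level by one. In every compression, take $w$ to be the weight of the time interval represented. By induction, the kernel being compressed is supported in $[0,w]$.

There are $L=O(\log(2\nu))=O(\ell)$ levels and fewer than $2\nu$ compressions. The intervals compressed at any one level are disjoint, so their weights sum to at most one. By Lemma~\ref{lem:compress}, all compression errors sum to
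\[
O(L\rho+\nu nN/\Lambda)=O(\eta).
\]
Let $\hat g$ be $G$ evaluated at the ordered product of the final stack. By \eqref{eq:sub} and \eqref{eq:G}, we have $|\hat g-g(h_K)|=O(\eta)$ for every history $h_K$.

\paragraph{Step 4: planning.}
Take as nodes the tuples $(t,\hat b_t,\hat A_t,\text{stack})$. The time $t$ determines the current block and the occupied levels, each of which holds one kernel. The number of nodes is at most
\[
(K+1)(D+1)^{n+2n^2}(\Lambda+1)^{4n^2NL}\le H^{4n^2}\exp\big(O(n^2\eta^{-\theta}\ell^3)\big).
\]
The next node is a function of the current node, the action and the observation. Under $\mathbb Q_K$, the law of the next observation given the history and action depends only on the node and action. The payoff $\hat g$ is a function of the final node.

Backward induction therefore finds a deterministic rule on nodes that maximizes $\E_{\mathbb Q_K}\hat g$ over all policies. Let the final nodes loop with an arbitrary action. By \eqref{eq:surrogate} and Step 3, $|J(\pi)-\E_{\mathbb Q_K}\hat g|=O(\eta)$ uniformly in $\pi$, so this controller is $O(\eta)$-optimal. Each transition, including its searches through $\mathcal C$, takes $M^{O(1)}$ operations.
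\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\thmUpper*
\begin{proof}
(a) Put $\eta=\eps/(8n)$ and $m=\lceil1/\eta\rceil$. For later use, we allow any target $\Psi$ within $\eta$ of $\Gamma^*$ in $\bar w_1$. We construct a controller whose vector $\Phi$ satisfies
\begin{equation}\label{eq:match}
\bar w_1(\Psi,\Phi)\le7n\eta .
\end{equation}

Give $\mathbb R^{\cS\times[m]}$ the inner product $(\cdot,\cdot)$ and the norms of the uniform probability measure on its coordinates. For a $\psi$-vector $\Phi$, define
\[
v(\Phi)_{s,j}=m\int_{(j-1)/m}^{j/m}\phi^s((x,1])\,dx\in[0,1].
\]
The distance $W_1$ is the $L^1$ distance between survival functions, and each survival function is within $1/m$ in $L^1$ of its cell averages. Hence
\begin{equation}\label{eq:cells}
\|v(\Psi)-v(\Phi)\|_1\le\frac1n\sum_sW_1(\psi^s,\phi^s)\le\|v(\Psi)-v(\Phi)\|_1+2\eta .
\end{equation}
For $g\in[-1,1]^{\cS\times[m]}$, let $u_s$ vanish at zero and have slope $g_{s,j}$ on the $j$th cell. Then $(g,v(\Phi))=n^{-1}\sum_s\int u_s\,d\phi^s$. Proposition~\ref{prop:utility}, with the uniform belief, maximizes this quantity over $\Gamma^*$ to within $\eta$.

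Start from $g_1=0$. For $i=1,\dots,m^2$, let $\Phi_i$ be the vector of the controller obtained for $g_i$. Take any $v_i\in[0,1]^{\cS\times[m]}$ with $\|v_i-v(\Phi_i)\|_1\le\eta$. Put $r_i=v(\Psi)-v_i$, and obtain $g_{i+1}$ by clipping $g_i+r_i/m$ to the cube. The errors in the target, the optimization and the evaluation are each at most $\eta$, so $(g_i,r_i)\le3\eta$. For every $g$ in the cube,
\[
\|g_{i+1}-g\|_2^2\le\|g_i-g\|_2^2-\frac2m(g-g_i,r_i)+\frac1{m^2}.
\]
Summing gives $\sum_i(g-g_i,r_i)\le m$. Thus $(g,m^{-2}\sum_ir_i)\le4\eta$ for all such $g$, which says that $\|m^{-2}\sum_ir_i\|_1\le4\eta$. For $\Phi=m^{-2}\sum_i\Phi_i$ we obtain $\|v(\Psi)-v(\Phi)\|_1\le5\eta$, and \eqref{eq:cells} gives \eqref{eq:match}.

The vector $\Phi$ is realized by the disjoint union of the $m^2$ controllers, with one new node that mixes their first steps uniformly. This controller has at most $M_{2/3}(\eps)$ nodes. Theorem~\ref{thm:contraction} turns it into a self-generating set.

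(b) Choose an $(\eps/3)$-net of $\Delta$ in $\ell^1$ with $(n/\eps)^{O(n)}$ points. At each point, apply (a) with accuracy $\eps/3$ to an optimal vector, which exists by compactness. The union of the resulting sets is self-generating, and it is $\eps$-optimal by \eqref{eq:belief}. The extra factors are absorbed by enlarging $C$.

(c) For a concave utility, use the same net and apply Proposition~\ref{prop:utility} directly with $\theta=1/2$. For CVaR, the expression in braces in \eqref{eq:cvar} is $\alpha^{-1}$-Lipschitz in $v$. Let $v$ range over a grid of mesh at most $\alpha\eps/2$, and take the union of $(\alpha\eps/2)$-optimal sets for the concave utilities $\min(z-v,0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\thmLower*
\begin{proof}
The agent reads a random string and is later asked a random question about it, as in one-way communication lower bounds. The hidden accumulated reward records a position in the string, so the state space does not have to.

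\paragraph{The model.}
The states are $\mathsf{run}$, $\mathsf{mark}_\pm$, $\mathsf{hold}_\pm$, $\mathsf{wait}_\pm$, $\mathsf{ask}_\pm$, and the absorbing states $\mathsf{win}$, $\mathsf{lose}_\pm$, $\mathsf{safe}$. The actions are $\pm1$. For $\sigma=\pm1$, the transitions are as follows.
\begin{itemize}
\item From $\mathsf{run}$, move to each $\mathsf{mark}_\sigma$ with probability $1/(2H)$, and otherwise stay.
\item From $\mathsf{mark}_\sigma$ or $\mathsf{hold}_\sigma$, move to $\mathsf{wait}_\sigma$ with probability $1/H$, and otherwise to $\mathsf{hold}_\sigma$.
\item From $\mathsf{wait}_\sigma$, move to $\mathsf{ask}_\sigma$ with probability $1/H$, and otherwise stay.
\item From $\mathsf{ask}_\sigma$, action $\sigma$ leads to $\mathsf{win}$. The other action leads to $\mathsf{lose}_+$ or $\mathsf{lose}_-$ with equal probability.
\end{itemize}
The states $\mathsf{run}$ and $\mathsf{hold}_\sigma$ emit a uniform random sign, $\mathsf{mark}_\sigma$ emits $\sigma$, and $\mathsf{ask}_\sigma$ emits a question mark. All other states emit a blank. The reward is $r$ in $\mathsf{run}$ and $\mathsf{safe}$, $\frac12$ in $\mathsf{win}$, $\frac12\pm h$ in $\mathsf{lose}_\pm$, and zero elsewhere. We choose $r$ and $h$ below.

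\paragraph{The loss of a controller.}
Start in $\mathsf{run}$. The agent sees a string $x\in\{\pm1\}^m$, then $j$ blanks, then the question mark, for some $m,j\ge1$. For each $t\in[m]$, the probability of these observations together with a mark at time $t$ is $H^{-3}\gamma^{m+j-2}2^{-m}$. On this event $\sigma=x_t$. Put $X_t=r(1-\gamma^t)$ and $y_j=\gamma^{m+j+2}$, suppressing the dependence on $m$. The return is $X_t$ plus $y_j$ times the reward of the absorbing state. For a utility $u$, define
\[
(U_m)_{jt}=u\big(X_t+\tfrac12y_j\big)-\tfrac12u\big(X_t+(\tfrac12+h)y_j\big)-\tfrac12u\big(X_t+(\tfrac12-h)y_j\big).
\]
Let $a_{m,j}(x)\in[-1,1]$ be a policy's mean action at the question mark. It wins with conditional probability $(1+a_{m,j}(x)x_t)/2$. The optimal answer is thus the sign of $(U_mx)_j$, and the policy's loss in expected utility is exactly
\begin{equation}\label{eq:loss}
\frac1{2H^3}\sum_{m,j\ge1}\gamma^{m+j-2}\,\E_x\big[|(U_mx)_j|-a_{m,j}(x)(U_mx)_j\big],
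\end{equation}
with $x$ uniform. Every term is nonnegative.

Let $N=\lfloor H/16\rfloor\ge\max(2,H/32)$. Keep only the terms with $N<m\le2N$ and $j\le N$, and regard $U_m$ as an $N\times m$ matrix. In this range, Bernoulli's inequality gives $\gamma^{m+j-2}\ge y_j\ge3/4$ and $\gamma^t\ge7/8$. Suppose that, for some $\beta>0$ and absolute constants $c_1,c_2>0$,
\begin{equation}\label{eq:flat}
\text{each row of }U_m\text{ has Euclidean norm at least }c_1\beta,\qquad\|U_m\|_{\mathrm{op}}\le c_2\beta .
\end{equation}
Khintchine's inequality then gives $\E_x\|U_mx\|_1\ge c_1\beta N/\sqrt3$.

Consider a controller with $M$ nodes. Its node $q$ after reading $x$ determines a vector $a(q)\in[-1,1]^N$ of mean answers, one for each $j$. The maximal inequality for sub-Gaussian variables gives
\[
\E_x\sum_{j\le N}a_{m,j}(x)(U_mx)_j\le\E_x\max_q\,x^\top U_m^\top a(q)\le c_2\beta\sqrt{2N\ln M}.
\]
If $\ln M\le cH$ with $c$ small enough, this is at most $c_1\beta N/(2\sqrt3)$. Summing over the $N$ values of $m$ shows that \eqref{eq:loss} is at least an absolute positive constant times $\beta/H$. It remains to establish \eqref{eq:flat} with $\beta=H^{-1/2}$ for (a) and $\beta=H^{-1}$ for (b).

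\paragraph{Case (a).}
Take $r=1/8$, $h=1/2$ and
\[
u(z)=\frac z2-\frac1{2H}\sin\big(H\max(z-\tfrac58,0)^2\big).
\]
On $[0,1]$ we have $1/8\le u'\le7/8$. The linear part cancels in $U_m$, and $X_t+y_j/2\le5/8$. With $z_t=\gamma^t/8\in[\frac7{64},\frac18]$ and $v_j=y_j-\frac12\in[\frac14,\frac12]$, we get
\[
(U_m)_{jt}=\frac{\sin\varphi_{jt}}{4H},\qquad\varphi_{jt}=H(v_j-z_t)^2 .
\]
For $t<m$, the increment $\varphi_{j,t+1}-\varphi_{jt}=z_t(2v_j-z_t-z_{t+1})$ lies in $[\frac7{256},\frac18]$. Since $|\sin(\varphi-\varphi')|\le|\sin\varphi|+|\sin\varphi'|$, one of any two consecutive sines has absolute value at least $\frac12\sin\frac7{256}$. This proves the row bound with $\beta=H^{-1/2}$.

For the operator norm we use the large sieve argument of \citet{gallagher}. Up to unitary diagonal factors, the matrix $(e^{i\varphi_{jt}})$ equals $(e^{-i\xi_jz_t})$ with $\xi_j=2Hv_j\in[0,H]$. Consecutive $\xi_j$ differ by $2y_j>1$, and consecutive $z_t$ differ by at least $1/(10H)$. For $f(\xi)=\sum_t\lambda_te^{-i\xi z_t}$, we have $|f(\xi_j)|^2\le\int_{\xi_j}^{\xi_j+1}(2|f|^2+|f'|^2)$. These intervals are disjoint and lie in $[0,2H]$. Moreover,
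\begin{align*}
\int_0^{2H}|f|^2\le e\int_{\mathbb R}|f(\xi)|^2e^{-\xi^2/(4H^2)}\,d\xi
&=2e\sqrt\pi\,H\sum_{t,t'}\lambda_t\bar\lambda_{t'}e^{-H^2(z_t-z_{t'})^2}\\
&\le2e\sqrt\pi\,H\,\|\lambda\|_2^2\sum_{k\in\mathbb Z}e^{-k^2/100}.
\end{align*}
The same bound holds for $f'$, because $|z_t|\le1$. So $(e^{i\varphi_{jt}})$ has operator norm $O(\sqrt H)$. Taking imaginary parts gives $\|U_m\|_{\mathrm{op}}=O(H^{-1/2})$, as required.

\paragraph{Case (b).}
Take $r=\gamma^{N+2}/2$, $h=1/(2H)$ and $u(z)=\min(z-r,0)$. Then
\[
(U_m)_{jt}=\tfrac12\max\Big(hy_j-\tfrac12\big|\gamma^{m+j+2}-\gamma^{t+N+2}\big|,\,0\Big).
\]
If $t\ne m+j-N$, the absolute difference is at least $y_j/H$, so the entry vanishes. For $t=m+j-N\in[m]$, the entry equals $y_j/(4H)$. Each row thus has one nonzero entry, and these entries lie in distinct columns. This proves \eqref{eq:flat} with $\beta=1/H$.

Finally, use the initial belief with mass $2/3$ on $\mathsf{safe}$ and $1/3$ on $\mathsf{run}$. This divides the loss in expected utility by three. Under every policy, $Z=r$ with probability at least $2/3$, so $r$ is a median. By \eqref{eq:cvar}, the value of $\CVaR_{1/2}$ is $r+\frac23\E[u(Z)\mid s_0=\mathsf{run}]$. The lower bound therefore holds for CVaR as well.
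\end{proof}

\subsection{Proof of Theorem~\ref{thm:algorithm}}\label{app:algorithm}

\thmAlgorithm*
\begin{proof}
For (a), apply Proposition~\ref{prop:utility} with the appropriate $\theta$ at each point of the belief net in Appendix~\ref{app:upper}. For CVaR, do so for each threshold in the grid. Output the disjoint union of the controllers.

For (b), let $\eta$ and $m$ be as in the proof of Theorem~\ref{thm:upper}(a). Every law in $\cP$ is within $1/m$ in $W_1$ of a uniform distribution on $2m$ points of the grid $\{0,\frac1{2m},\dots,1\}$, with repetitions allowed: take equally spaced quantiles and round them. There are at most $4^{2m}$ such distributions. They give an $\eta$-net of $\cP^\cS$ with $2^{O(n^2/\eps)}$ members.

Run the procedure leading to \eqref{eq:match} with each member of this net as the target. It always returns a controller, whose vector lies in $\Gamma^*$. Every $\Psi\in\Gamma^*$ is within $\eta$ of some target, and hence within $\eta+7n\eta\le\eps$ of the corresponding output.

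It remains to compute the evaluations $v_i$. Truncate the return after $K'=\lceil H\ln(2/\eta)\rceil$ steps, and round each weighted reward down to a multiple of $\eta/(2K')$. This changes $Z$ by at most $\eta$. The law of the rounded return from each initial state is computed by forward recursion on the node, the hidden state and the partial sum, which takes $O(K'/\eta)$ values. Applying $v(\cdot)$ gives $v_i$, by \eqref{eq:cells}. Averaging these laws over $i$ gives the promised approximation of the output vector. The total cost is
\[
2^{O(n^2/\eps)}M_{2/3}(\eps)^{O(1)}|\cA||\cO|\le H^{O(n^2)}2^{O(n^4/\eps)}|\cA||\cO|.\qedhere
\]
\end{proof}

\end{document}
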